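\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Outfamily}{\mathit{Outfamily}}
\newcommand{\Greedy}{\mathit{Greedy}}
\newcommand{\Reduction}{\mathit{Reduction}}
\newcommand{\Optimization}{\mathit{Optimization}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Representing Prioritized Norms by Arguments:\\ Short Proofs and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representing Prioritized Norms by Arguments}
\institute{}
\maketitle

\begin{abstract}
Liao, Oren, van der Torre and Villata state that, on finite totally ordered normative systems, the detachment procedures Greedy, Reduction and Optimization are represented in argumentation by weakest link, last link, and weakest link with additional defeats. We give a short, self-contained proof of the statement on Greedy, at full strength. The other two statements are false as formulated in arXiv:1709.08034, and two norms suffice to refute each. We prove corrected versions for all finite totally ordered systems. Last link represents the \emph{founded} extensions of Reduction, provided that inconsistent paths count as arguments. Optimization is represented by a different expansion of the weakest link framework, in which auxiliary arguments may defeat one another.
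\end{abstract}

\section{Introduction}

Priorities have served to settle conflicts between norms at least since Alchourr\'on and Makinson~\cite{AM}, and there is no single accepted way to use them. Horty's Order puzzle~\cite{Horty} shows the difficulty. It is winter ($w$), and a soldier holds three orders. From weakest to strongest, they are: in winter turn on the heat, $(w,h)$; in winter keep the window shut, $(w,\neg o)$; if the heat is on, open the window, $(h,o)$. Liao et al.~\cite{LOTV} consider three procedures, which give three answers.

\emph{Greedy} repeatedly applies the strongest norm that can be applied, and obtains $\{h,\neg o\}$. \emph{Reduction} guesses an outcome and checks it against all the norms that it triggers, and obtains $\{h,o\}$. \emph{Optimization} first keeps as many strong norms as can be obeyed together, and obtains $\{\neg o\}$.

The main result of~\cite{LOTV} has three parts (Propositions 6, 7 and 9; we refer throughout to the arXiv version). Each identifies one procedure with the stable semantics of an argumentation framework whose arguments are paths of norms. We ask the following question.

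\begin{quote}
\emph{How little is needed to prove these three representations?}
\end{quote}

For finite totally ordered systems, the answer is as follows.
\begin{enumerate}
\item The statement on Greedy is true (Proposition~\ref{p:greedy}). It follows from one observation about two competing paths. Whenever Greedy selects a norm on the winning path, no other norm of that path is applicable, while some norm of the losing path is.
\item The statement on Reduction is false, and both inclusions fail (Examples~\ref{e:loop} and~\ref{e:self}). It becomes true if we discard the extensions that rest on circular support and admit inconsistent paths as arguments (Proposition~\ref{p:red}). The original equality holds if the norms form no cycle and all paths from the context are consistent (Corollary~\ref{c:red}).
\item The statement on Optimization is false (Example~\ref{e:opt}). It becomes true with a different set of auxiliary arguments and defeats (Proposition~\ref{p:opt}). No construction can work if its context and auxiliary arguments are undefeated and persist, along with all defeats, when a norm is added (Proposition~\ref{p:imp}).
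\end{enumerate}
Thus we prove one part as stated, and refute and replace the other two. No result of~\cite{LOTV} is used.

Section~2 recalls the procedures, and Section~3 gives the argumentation theory and two elementary lemmas. Sections 4, 5 and 6 treat Greedy, Reduction and Optimization. Section~7 discusses earlier work, and Section~8 concludes.

\section{Normative systems and detachment}

The definitions in this section are those of~\cite{LOTV}.

\begin{definition}[Hierarchical abstract normative system]
A \emph{system} is a tuple $\Hs=\langle L,N,C,r\rangle$. The finite set $L$ of \emph{literals} consists of atoms, their negations and $\top$. The \emph{norms} form a set $N\subseteq L\times L$, ranked by $r:N\to\mathbb{N}$. The \emph{context} $C\subseteq L$ contains $\top$ and is \emph{consistent}: it does not contain both a literal $x$ and its complement $\overline{x}$.
\end{definition}

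The literal $\top$ has no complement, so ``$\overline{\top}\in S$'' is always false. All systems below are \emph{totally ordered}, meaning that $r$ is injective. We write $v<u$, and call $u$ \emph{stronger}, if $r(v)<r(u)$. A norm $(a,x)$ has \emph{antecedent} $a$ and \emph{consequent} $x$, and $\cons(R)$ is the set of consequents of $R\subseteq N$.

A \emph{path} is a nonempty sequence $(x_0,x_1),\dots,(x_{n-1},x_n)$ of distinct norms. It is \emph{consistent} if $\{x_0,\dots,x_n\}$ is. Let $R(C)$ be the set of end points of paths that start in $C$ and use only norms of $R$. We call $R$ \emph{obeyable} if $C\cup R(C)$ is consistent. We use the following fact.
\begin{quote}
(P)\quad If $(a,x)\in N$ and $a\in C\cup R(C)$, then some path from $C$ ends with $(a,x)$ and has all its other norms in $R$.
\end{quote}
Indeed, if $a\in C$, take the norm alone. Otherwise append it to a shortest $R$-path from $C$ to $a$, which contains no norm with antecedent $a$.

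\begin{definition}[Greedy]
Initially no norm has been applied. At each stage, a literal is \emph{available} if it is in $C$ or is the consequent of an applied norm. A norm $(a,x)$ is \emph{applicable} if it has not been applied, $a$ is available, and $\overline{x}$ is not.\footnote{Definition~3 of~\cite{LOTV} prints the last condition as ``$x$ and $\overline{x}$ are not both available''. This misprint would yield both $o$ and $\neg o$ in the Order puzzle. We follow the accompanying text and examples.} The strongest applicable norm is applied, until there is none. If $G$ is the final set of applied norms, then $\Greedy(\Hs)=G(C)$.
\end{definition}

By induction on the stages and (P), $G(C)=\cons(G)$ and $G$ is obeyable.

\begin{definition}[Reduction]
A set $U\subseteq L$ \emph{triggers} the norms whose antecedent is in $C\cup U$. The system $\Hs^U$ has context $C$ and one norm $(\top,x)$ for each consequent $x$ of a triggered norm. Its rank is the highest rank of a triggered norm with consequent $x$. Then $\Reduction(\Hs)=\{U\mid U=\Greedy(\Hs^U)\}$.
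\end{definition}

\begin{definition}[Optimization]
Examine the norms from strongest to weakest, and keep a norm if it forms an obeyable set with those already kept. If $O$ is the final set of kept norms, then $\Optimization(\Hs)=O(C)$.
\end{definition}

\section{Argumentation theory for a normative system}

\subsection{Arguments}

\begin{definition}[Arguments]
A \emph{context argument} is an element of $C$, and is its own conclusion. An \emph{ordinary argument} is a path starting in $C$, and concludes its end point. The \emph{sub-arguments} of an ordinary argument are its nonempty initial segments, itself included; context arguments have none. We write $\Arg^*(\Hs)$ for the set of all arguments, and $\Arg(\Hs)$ for the set obtained by removing the inconsistent paths.
\end{definition}

The set used in~\cite[Definition~6]{LOTV} is $\Arg(\Hs)$. In set operations, an argument stands for its set of norms, which is empty for a context argument.

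\subsection{Defeats}

\begin{definition}[Weakest link, last link and defeat]
For ordinary arguments, $\alpha\succeq_w\beta$ if some $v\in\beta\setminus\alpha$ satisfies $v\le u$ for all $u\in\alpha\setminus\beta$, and $\alpha\succeq_l\beta$ if the last norm of $\alpha$ is at least as strong as the last norm of $\beta$.

An argument $\alpha$ \emph{attacks} $\beta$ on a sub-argument $\beta'$ if $\alpha$ and $\beta'$ have complementary conclusions. Given ${\succeq}\in\{\succeq_w,\succeq_l\}$, the attack is a \emph{defeat} if $\alpha$ is a context argument or $\alpha\succeq\beta'$.\footnote{Definition~9 of~\cite{LOTV} prints $\alpha\succeq\beta$, but the proof of Proposition~2 there compares $\alpha$ with $\beta'$. Our result on Greedy holds under both readings (Remark~\ref{r:reading}), and so do our counterexamples.}
\end{definition}

Let $\F_w$ and $\F_l$ be the resulting defeat graphs on $\Arg(\Hs)$, and let $\F_l^*$ be the last link defeat graph on $\Arg^*(\Hs)$. In all three, whatever defeats a sub-argument of $\beta$ also defeats $\beta$.

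\subsection{Extensions}

A set $E$ of arguments is a \emph{stable extension} if the arguments defeated by members of $E$ are exactly those outside $E$~\cite{Dung}. Let $\Out(E)$ be the set of conclusions of the ordinary arguments in $E$, and let
\[
\Outfamily(\F)=\{\Out(E)\mid E\text{ is a stable extension of }\F\}.
\]
A finite acyclic framework has at most one stable extension, since in a topological order the membership of each argument is determined by that of the earlier ones.

For $R\subseteq N$, let $E_R$ consist of the context arguments and the paths from $C$ that use only norms of $R$. Thus $\Out(E_R)=R(C)$. An \emph{exit} from $R$ is an ordinary argument whose last norm, and no other, lies outside $R$.

\begin{lemma}[Exit test]\label{l:exit}
Let $R$ be obeyable. Then $E_R\subseteq\Arg(\Hs)$, and no member of $E_R$ attacks a member of $E_R$. In each of $\F_w$, $\F_l$ and $\F_l^*$, the set $E_R$ is stable if and only if it defeats every exit from $R$ in that framework.
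\end{lemma}

\begin{proof}
All literals on members of $E_R$ lie in the consistent set $C\cup R(C)$, which gives the first two claims. Exits lie outside $E_R$, and every argument outside $E_R$ has an exit as a sub-argument: cut it after its first norm not in $R$. \qed
\end{proof}

\section{Representation of Greedy}

\begin{lemma}[Acyclicity]\label{l:acyclic}
The framework $\F_w$ is acyclic.
\end{lemma}

\begin{proof}
Put $\wt(\alpha)=\sum_{u\in\alpha}2^{-r(u)}$, and let $\alpha$ defeat $\beta$ on $\beta'$. If $\alpha\succeq_w\beta'$ with witness $v$, the norms of $\alpha\setminus\beta'$ have distinct ranks above $r(v)$, so together they weigh less than $v$. Hence $\wt(\alpha)<\wt(\beta')\le\wt(\beta)$. The same holds if $\alpha$ is a context argument, since its weight is $0$. \qed
\end{proof}

\begin{proposition}[Weakest link represents Greedy]\label{p:greedy}
For every totally ordered system $\Hs$, the set $E_G$ is the only stable extension of $\F_w$. Hence $\Outfamily(\F_w)=\{\Greedy(\Hs)\}$.
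\end{proposition}

\begin{proof}
By Lemmas~\ref{l:exit} and~\ref{l:acyclic}, it suffices to defeat each exit $\beta$ from $G$ by a member of $E_G$. Let $(b,x)$ be the last norm of $\beta$. When Greedy stops, $b$ is available and $(b,x)$ has not been applied, so $\overline{x}$ is available. If $\overline{x}\in C$, this context argument defeats $\beta$. Otherwise, trace $\overline{x}$ back to $C$, following at each literal the norm that \emph{first} made it available. The stages decrease strictly, so we obtain a path $\alpha\in E_G$ with conclusion $\overline{x}$.

Take $u\in\alpha\setminus\beta$, and consider the moment at which $u$ is selected. The earlier norms of $\alpha$ have been applied, and the consequents of $u$ and of the later norms of $\alpha$ are not yet available. So $u$ is the only applicable norm of $\alpha$, and $\overline{x}$ is not available. Let $v$ be the first norm of $\beta$ not yet applied. Its antecedent is available. The complement of its consequent is not: either $v=(b,x)$, or $v$ belongs to the obeyable set $G$ and its consequent is in $G(C)$. So $v$ is applicable. Since $v\ne u$, it follows that $v\notin\alpha$ and $v<u$.

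Thus every norm of $\alpha\setminus\beta$ is stronger than some norm of $\beta\setminus\alpha$. The latter set contains $(b,x)$, and its weakest element witnesses $\alpha\succeq_w\beta$. \qed
\end{proof}

\begin{example}[Order puzzle, Greedy]
The only exit is $\beta=[(w,h),(h,o)]$, and tracing $\neg o$ back gives $\alpha=[(w,\neg o)]$. When $u=(w,\neg o)$ is selected, the weaker norm $v=(w,h)$ is applicable.
\end{example}

\begin{remark}\label{r:reading}
Suppose that defeat requires $\alpha\succeq_w\beta$ instead of $\alpha\succeq_w\beta'$. A witness for $\beta'$ is also a witness for $\beta$, so no defeat is lost. Every defeat is still an attack and still increases $\wt$. Hence $E_G$ is again the only stable extension.
\end{remark}

\section{Representation of Reduction}

Proposition~7 of~\cite{LOTV} asserts that $\Reduction(\Hs)=\Outfamily(\F_l)$. Neither inclusion holds in general.

\begin{example}[Circular support]\label{e:loop}
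Let $C=\{\top\}$ and $N=\{(a,b),(b,a)\}$. The set $U=\{a,b\}$ triggers both norms, so $U=\Greedy(\Hs^U)$. But there is no ordinary argument, so $\Outfamily(\F_l)=\{\emptyset\}$.
\end{example}

\begin{example}[A path that contradicts itself]\label{e:self}
Let $C=\{\top\}$, with norms $(\top,a)$ of rank~1 and $(a,\neg a)$ of rank~2. If $a\in U$, then $\Greedy(\Hs^U)=\{\neg a\}$. If $a\notin U$, then $\Greedy(\Hs^U)=\{a\}$. So $\Reduction(\Hs)=\emptyset$. But $\Arg(\Hs)$ contains only $\top$ and $[(\top,a)]$, so $\Outfamily(\F_l)=\{\{a\}\}$.
\end{example}

Neither framework contains an attack, so no other ordering of arguments would help. We now show that these two phenomena are the only obstacles.

\begin{definition}[Founded set]
For $U\subseteq L$, let $N_U=\{(a,x)\in N\mid a,x\in C\cup U\}$. The set $U$ is \emph{founded} if $U=N_U(C)$.
\end{definition}

\begin{lemma}[Shape of a stable extension]\label{l:shape}
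Let $E$ be stable in $\F_l^*$, and let $U=\Out(E)$. Then $C\cup U$ is consistent, $E=E_{N_U}$, and $U$ is founded.
\end{lemma}

\begin{proof}
Context arguments are undefeated, so they are in $E$. Of two arguments with complementary conclusions, one defeats the other. Hence $C\cup U$ is consistent and $N_U$ is obeyable. A sub-argument of $\beta\in E$ is in $E$, since otherwise $E$ would defeat it, and with it $\beta$. So $E\subseteq E_{N_U}$. As $E$ is stable and $E_{N_U}$ has no internal attack, the two sets are equal. Therefore $U=N_U(C)$. \qed
\end{proof}

\begin{proposition}[Last link represents founded Reduction]\label{p:red}
For every totally ordered system $\Hs$,
\[
\Outfamily(\F_l^*)=\{U\in\Reduction(\Hs)\mid U\text{ is founded}\}.
\]
\end{proposition}

\begin{proof}
Every $U$ on either side is founded, and $X=C\cup U$ is consistent. Fix such a $U$, and put $R=N_U$, so that $X=C\cup R(C)$. By Lemma~\ref{l:shape}, $U$ belongs to the left side if and only if $E_R$ is stable. We show that stability of $E_R$ and the equation $U=\Greedy(\Hs^U)$ are each equivalent to the following condition.
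\begin{quote}
$(*)$\quad For every norm $(a,x)$ with $a\in X$ and $x\notin X$, either $\overline{x}\in C$, or $R$ contains a stronger norm with consequent $\overline{x}$.
\end{quote}

By (P), the last norms of the ordinary members of $E_R$ are exactly the norms of $R$; in particular, $U=\cons(R)$. Also by (P), the last norms of the exits from $R$ are exactly the norms $(a,x)$ with $a\in X$ and $x\notin X$. (This is where inconsistent paths are needed.) A member of $E_R$ can attack an exit only on the exit itself, since the other sub-arguments lie in $E_R$. So the exit test is precisely $(*)$.

In $\Hs^U$, every antecedent is available from the start. Hence Greedy leaves a norm $(\top,x)$ unapplied if and only if $\overline{x}\in C$ or it applies a stronger norm $(\top,\overline{x})$.

Suppose that $U=\Greedy(\Hs^U)$, and let $(a,x)$ be as in $(*)$. Then $(\top,x)$ is unapplied, so $\overline{x}\in C$ or a stronger norm $(\top,\overline{x})$ is applied. In the second case $\overline{x}\in U$, so the norm that gives $(\top,\overline{x})$ its rank lies in $R$, and it is stronger than $(a,x)$.

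Conversely, assume $(*)$, and let $(\top,x)$ be a norm of $\Hs^U$ with $x\notin X$. Applying $(*)$ to the norm that gives it its rank, we find that $\overline{x}\in C$ or that $\Hs^U$ has a stronger norm $(\top,\overline{x})$. In the second case that norm is applied, because $x\notin C$. Either way, $(\top,x)$ is unapplied. So only literals of the consistent set $X$ ever become available, and Greedy applies exactly those norms $(\top,x)$ of $\Hs^U$ for which $x\in X$. Its output is $\cons(R)=U$. \qed
\end{proof}

\begin{corollary}[Consistent arguments]\label{c:red}
Every founded member of $\Reduction(\Hs)$ belongs to $\Outfamily(\F_l)$. If the graph $(L,N)$ has no directed cycle and every path from $C$ is consistent, then $\Reduction(\Hs)=\Outfamily(\F_l)$.
\end{corollary}

\begin{proof}
The stable extension $E_{N_U}$ lies in $\Arg(\Hs)$, so it remains stable when the inconsistent paths are removed. Under the further hypotheses, $\F_l=\F_l^*$. If $U=\Greedy(\Hs^U)$, then $U$ consists of the consequents of triggered norms that lie in the consistent set $C\cup U$; that is, $U=\cons(N_U)$. In the absence of cycles, tracing an element of $U$ backwards through $N_U$ must end in $C$. So $U$ is founded. \qed
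\end{proof}

\section{Representation of Optimization}

Proposition~9 of~\cite{LOTV} uses the following expansion of $\F_w$. Let $\mathit{warg}(\beta)$ be the set of arguments that begin with the part of $\beta$ up to and including its weakest norm. Consider each defeat of some $\beta$ by some $\alpha$ in $\F_w$. If $\alpha\notin\mathit{warg}(\beta)$, then $\alpha$ is made to defeat the proper sub-arguments of $\beta$ in $\mathit{warg}(\beta)$. Otherwise, a single undefeated argument $\aux$ is made to defeat all of $\mathit{warg}(\beta)$. The claim is that the stable extension has conclusion set $\Optimization(\Hs)$.

\begin{example}[Failure of the original expansion]\label{e:opt}
In Example~\ref{e:self}, Optimization keeps $(a,\neg a)$ and discards $(\top,a)$, so it returns $\emptyset$. The expansion contains no defeat and returns $\{a\}$.

The claim also fails when there are no cycles and all paths are consistent. Let $\Hs_1$ have context $\{\top,\neg s\}$ and norms $(\top,p)$, $(q,s)$, $(p,q)$ of ranks $1$, $2$, $3$. Let $\Hs_2$ add the norm $(\top,q)$ of rank~4. In $\Hs_1$ only $(\top,p)$ is discarded, and in $\Hs_2$ only $(q,s)$. Hence
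\[
\Optimization(\Hs_1)=\emptyset,\qquad \Optimization(\Hs_2)=\{p,q\}.
\]
In $\Hs_2$, the context argument $\neg s$ defeats $[(\top,p),(p,q),(q,s)]$, whose weakest norm is its first. The expansion therefore makes $\neg s$ defeat $[(\top,p)]$, and $p$ is lost.
\end{example}

The same two systems rule out a whole class of constructions, which includes the one just described.

\begin{proposition}[Undefeated auxiliary arguments do not suffice]\label{p:imp}
For $i=1,2$, let $\F_i$ be a framework on $\Arg(\Hs_i)$ and any auxiliary arguments, in which the context and auxiliary arguments are undefeated. Suppose that $\F_2$ retains every auxiliary argument and every defeat of $\F_1$. Then, for some $i$, $\Optimization(\Hs_i)\notin\Outfamily(\F_i)$.
\end{proposition}

\begin{proof}
Suppose that a stable extension of $\F_1$ has conclusion set $\emptyset$. It contains no ordinary argument, so some context or auxiliary argument $\gamma$ defeats $[(\top,p)]$. In $\F_2$, the argument $\gamma$ belongs to every stable extension and still defeats $[(\top,p)]$, which is the only argument for $p$. \qed
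\end{proof}

We therefore allow auxiliary arguments to be defeated. Each one objects to a norm, and the objection lapses if it relies on a norm that is itself discarded.

\begin{definition}[Clashes and the expanded framework]
A \emph{clash} $\kappa$ is a pair of arguments in $\Arg^*(\Hs)$ with complementary conclusions. It involves at least one norm, since $C$ is consistent. Its weakest norm is its \emph{target} $t(\kappa)$, and its other norms form its \emph{support} $s(\kappa)$.

The framework $\F_o$ adds to $\F_w$ an auxiliary argument $\aux_\kappa$ for each clash $\kappa$. This argument defeats every ordinary argument containing $t(\kappa)$, and every $\aux_\lambda$ with $t(\kappa)\in s(\lambda)$.
\end{definition}

The definition does not refer to the set $O$ computed by Optimization.

\begin{lemma}[Discarded norms]\label{l:discard}
A norm $u$ lies outside $O$ if and only if $u=t(\kappa)$ for some clash $\kappa$ with $s(\kappa)\subseteq O$.
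\end{lemma}

\begin{proof}
Let $S=\{v\in O\mid v>u\}$. The norm $u$ is discarded exactly when $S\cup\{u\}$ is not obeyable, that is, when it contains all the norms of some clash. Since $S$ is obeyable, such a clash involves $u$, so it has target $u$ and support in $S$. Conversely, a clash with target $u$ and support in $O$ has its support in $S$. \qed
\end{proof}

\begin{proposition}[Weakest link with clashes represents Optimization]\label{p:opt}
For every totally ordered system $\Hs$, the framework $\F_o$ has exactly one stable extension. An ordinary argument belongs to it if and only if all its norms lie in $O$. Hence $\Outfamily(\F_o)=\{\Optimization(\Hs)\}$.
\end{proposition}

\begin{proof}
Let $K=\{\aux_\kappa\mid s(\kappa)\subseteq O\}$. By Lemma~\ref{l:discard}, the corresponding targets are exactly the norms outside $O$. So $K$ defeats exactly the ordinary arguments outside $E_O$ and the auxiliary arguments outside $K$. Members of $E_O$ defeat no auxiliary argument and, by Lemma~\ref{l:exit}, no member of $E_O$. Thus $E_O\cup K$ is stable.

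It is the only stable extension because $\F_o$ is acyclic. Indeed, $\F_w$ is acyclic, no defeat leads from $\F_w$ to an auxiliary argument, and $t(\kappa)>t(\lambda)$ whenever $\aux_\kappa$ defeats $\aux_\lambda$. \qed
\end{proof}

\begin{example}[Optimization by clashes]
The Order puzzle has one clash, with target $(w,h)$. Its auxiliary argument defeats both arguments that use this norm, leaving $\{\neg o\}$. In $\Hs_2$, the clash between $\neg s$ and $[(\top,q),(q,s)]$ has target $(q,s)$. This norm is in the support of the only other clash, whose target is $(\top,p)$. So $p$ is reinstated.
\end{example}

\section{Discussion and related work}

The three statements, and the plan of building a stable extension from the output of each procedure, are due to Liao et al.~\cite{LOTV}. Their proof for Greedy relies on a four-case proof of transitivity and on general properties of extensions. It then argues by contradiction over all accepted arguments for $\overline{x}$ at once. Its last step treats the weakest link witnesses as weaker than every norm of the rival argument, although the definition compares them only with the unshared norms. In the present proof, a weight replaces the transitivity argument, and a single path of first derivations replaces the family of accepted arguments. The choice of that path also takes care of shared norms. Both devices are familiar: powers of two encode a lexicographic order, and first derivations are the parent pointers of Prim's and Dijkstra's algorithms.

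Young, Modgil and Rodrigues~\cite{YMR15,YMR16} introduced the ordering $\succeq_w$, as the disjoint elitist order, and proved that it is a strict total order on sets of totally ordered rules. They also use the set of all arguments built from given rules, our $E_R$. Their representation of Brewka's prioritized default logic covers a first-order language, and has to reorder the defaults according to when they become applicable. Our argument needs no reordering, but it depends on each norm having a single antecedent and does not reprove their theorem.

Reduction is modelled on the preferred answer sets of Brewka and Eiter~\cite{BE}. These are required to be answer sets, which excludes circular support, and foundedness restores that requirement. The use of acyclicity in Corollary~\ref{c:red} parallels Fages' theorem on supported and stable models~\cite{Fages}.

Optimization goes back to Hansen~\cite{Hansen}. Letting a conflict attack its least preferred member is a known idea; Bienvenu and Bourgaux~\cite{BB} use it, with collective attacks, for prioritized knowledge bases. Expressing an attack by a defeasible auxiliary argument is also standard~\cite{MBC}. The framework $\F_o$ combines the two. As its proof shows, the auxiliary arguments alone determine the extension, and the weakest link defeats merely agree with them.

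Pardo and Stra{\ss}er~\cite{PS} have already reported problems in the translations of Liao et al. They address these problems and treat modular orders and non-normal defaults. Pardo, Yu, Chen and van der Torre~\cite{PYCT} compare variants of weakest link with prioritized default logic on modular orders. We could consult only the abstracts of these two papers, so we have not compared our proofs with theirs. We claim no priority for the observation that two of the statements need repair, and our repairs may overlap with those of~\cite{PS}.

\section{Conclusions}

For finite totally ordered systems, weakest link represents Greedy as stated in~\cite{LOTV}, and the proof comes down to comparing two paths at each stage of the procedure. The statements on Reduction and Optimization do not hold in their original form. Last link over all paths represents the founded extensions of Reduction, and weakest link with one defeasible auxiliary argument per clash represents Optimization. All three proofs use the absence of ties between ranks, and we make no claim about systems with ties.

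\end{document}
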